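# A SHORT PROOF OF THE HORIZON-WINDOW THEOREM FOR ONE-WAY TRADING: ONE CHORD AND ONE MARTINGALE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit one-way trading when the horizon is known to lie in a given window. Anonymous (2026) determined the competitive ratio of an algorithm for this problem, ErLHA, through a chain of six optimization problems. We prove the same theorem, for the same algorithm and parameters, from the AM–GM inequality and the fact that a convex function lies below its chords. One martingale then supplies the matching lower bounds for the unknown, earliest, latest and exact horizon settings. These arguments also give the optimal ratio for every window. Finally, they show that a companion claim of that paper, that its parameters are always the best ones for ErLHA, is false, and they identify exactly when it holds.

## 1 INTRODUCTION

In the One-way Trading Problem (OTP), a trader sells one dollar for yen at rates that are revealed one at a time and lie in $[L,U]$. Sales are final, and the benchmark is the best rate in hindsight. The achievable guarantee depends on what is known about the number $N$ of rates. The optimal competitive ratio is $1+\ln(U/L)$ when nothing is known (Lin et al., 2019; Cao et al., 2020), and it is smaller when $N$ is given (El-Yaniv et al., 2001).

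Anonymous (2026), called *the source* below, connects these settings through a window $N^-\le N\le N^+$. Its main theorem gives the tight competitive ratio of its Earliest-and-Latest Horizon Algorithm, ErLHA (its Theorems 5 and 6). It also shows that this ratio is optimal in the limiting settings (its Theorems 8, 9 and 11). The proof of the ratio uses thirteen lemmas and eliminates the four parameters of the algorithm one at a time. We show that no optimization is needed. Our results come in the following order:

(i) **The competitive ratio.** In Section 3, we prove the ratio and its tightness for every window (Theorem 1). The key observation is that ErLHA's late trading coefficient is a chord of a convex function divided by that function.

(ii) **Optimality.** In Section 4, we derive optimality in all the limiting settings from one random input (Theorem 2). The bound covers randomized algorithms and more windows than the source does.

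(iii) **The remaining windows.** In Section 5, we find the optimal ratio for every window (Theorem 3). We also disprove the source's Theorem 7, on the optimality of its parameters, for every window outside Theorem 2 (Theorem 4). Parts (i) and (ii) do not depend on this section.

No result of the source or of any other paper is assumed. Appendix A discusses earlier work and the ideas we borrow. Appendices B–D contain the complete proofs.

## 2 PRELIMINARIES

**The Problem.** Fix $0<L<U$. After seeing $p_i\in[L,U]$, an online algorithm sells $x_i\ge0$ dollars. It is *feasible* if $\sum_i x_i\le1$ on every input. It earns $\mathrm{ALG}=\sum_{i\le N}p_ix_i$, and $\mathrm{OPT}=\max_{i\le N}p_i$. Its competitive ratio is the supremum of $\mathrm{OPT}/\mathrm{ALG}$ over all inputs, with expected earnings used if it is randomized.

**Horizon Information.** In OTP-ErL, the algorithm knows integers $1\le N^-\le N^+$ with $N^-\le N\le N^+$. The limiting settings are OTP-L ($N^-=1$), OTP-Ex ($N^-=N^+$), OTP-Er (no upper bound) and OTP-NH (neither bound). We write $n=N^-$ and $M=N^+-N^-$.

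**Three Functions.** For $q\in[L,U]$ and $L\le a<y\le U$, let

$$f(q)=M\Big[1-\Big(\frac qU\Big)^{1/M}\Big],\qquad h(q)=q+Lf(q),\qquad G(a,y)=n\Big[1-\Big(\frac{a-L}{y-L}\Big)^{1/n}\Big].$$

We set $f=0$ if $M=0$, and $G(a,a)=0$. For $M\ge1$, the derivative $h'(q)=1-(L/U)(U/q)^{1-1/M}$ is positive and nondecreasing. Hence $h$ is strictly increasing and convex, with $h(U)=U$. It is affine for $M\le1$ and strictly convex for $M\ge2$.

**The AM–GM Bound.** If $0\le z_0\le\dots\le z_k$ and $z_k>0$, then

$$\sum_{i:\,z_i>z_{i-1}}\frac{z_i-z_{i-1}}{z_i}\le k\Big[1-\Big(\frac{z_0}{z_k}\Big)^{1/k}\Big].\tag{1}$$

For $z_0>0$, this is AM–GM for the $k$ numbers $z_{i-1}/z_i$, and geometric progressions give equality. For $z_0=0$, it holds because each term is at most 1.

## 3 OTP-ErL: THE COMPETITIVE RATIO FROM ONE CHORD

We recall the algorithm in Section 3.1 and analyze it in Section 3.2.

### 3.1 ErLHA and Its Parameters

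**Algorithm 1** (ErLHA; Anonymous, 2026). The parameters are $q_0$, $\beta_1$, $Y(\cdot)$ and $\beta_2(\cdot)$. Put $q_i=\max\{q_{i-1},p_i\}$, $\Delta q_i=q_i-q_{i-1}$ and $y=q_n$.

1. In each slot $i\le n$, sell $s_i=\beta_1\Delta q_i/(q_i-L)$, with $s_i=0$ if $\Delta q_i=0$.
2. In slot $n$, sell a further $Y(y)-\sum_{i\le n}s_i$.
3. In each slot $i>n$, sell $\beta_2(y)\Delta q_i/q_i$.

To state the source's parameters, define for $a\in[L,U)$

$$\alpha(a)=\frac{h(a)}L,\qquad \beta(a)=\frac{U-h(a)}{\alpha(a)(U-a)},\qquad \Psi(a)=\beta(a)\sup_{a<y\le U}\frac{G(a,y)h(y)+f(y)(y-a)}{y}.\tag{2}$$

The entry threshold is $q_0^*=L$ if

$$1-\frac1n\le\frac{Lf(L)}{U-L},\tag{3}$$

and otherwise $q_0^*$ is the least root of $\Psi(a)=1$ in $(L,U)$. The other parameters are

$$\beta_1^*=\beta(q_0^*),\qquad Y^*(y)=\frac{y-\beta_1^*f(y)(y-q_0^*)}{h(y)},\qquad \beta_2^*(y)=\frac{1-Y^*(y)}{f(y)},\tag{4}$$

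with $\beta_2^*(y)=0$ if $f(y)=0$.

These are the source's Eqs. (5)–(11) with the cases merged. For $M>0$, dividing its threshold equation by $U-a$ and rearranging gives $\Psi(a)=1$. For $M=0$, its equation is $(L/a)G(a,U)=1$. The left side then equals $\Psi(a)$, is strictly decreasing, and takes the value $n$ at $a=L$.

**Lemma 1.** *(Entry Threshold) The threshold $q_0^*$ exists and satisfies $\Psi(q_0^*)\le1$.*

The proof is in Appendix B.1.

### 3.2 The Competitive Ratio of ErLHA

To keep earning a fraction $b$ of the running maximum after slot $n$, it is enough to hold $by$ yen and reserve $bf(y)$ dollars. At the worst rate $L$, these are together worth $bh(y)$. The next lemma makes this precise.

**Lemma 2.** *(Reserve Condition) Run Algorithm 1 with arbitrary amounts $s_i\ge0$ in Step 1, and with $\beta_2(y)=b\ge0$ and $Y(y)=1-bf(y)$. The run is feasible and earns at least $b\cdot\mathrm{OPT}$, provided that*

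$$\sum_{i\le n}s_i+bf(y)\le1,\tag{Budget}$$

$$L+\sum_{i\le n}(p_i-L)s_i\ge b\,h(y).\tag{Gain}$$

**Theorem 1.** *(Competitive Ratio and Tightness) For every window, ErLHA with parameters $q_0^*,\beta_1^*,Y^*,\beta_2^*$ is feasible and has competitive ratio*

$$\alpha^*_{\mathrm{ErL}}(N^-,N^+)=\frac{q_0^*+Lf(q_0^*)}{L}.$$

*This equals $1/\beta_1^*$ when $N^-=N^+$. Some input attains the ratio exactly.*

The proofs are in Appendices B.2 and B.3. For ErLHA, the left side of (Gain) is an affine function $H(y)$, and Eq. (4) says that $b=H(y)/h(y)$. The formula for $\beta_1^*$ makes $H$ a chord of $h/\alpha^*_{\mathrm{ErL}}$, so $b\ge1/\alpha^*_{\mathrm{ErL}}$. The inequality $\Psi(q_0^*)\le1$ gives (Budget).

## 4 OTP-L, OTP-Ex AND OTP-Er: OPTIMALITY FROM ONE MARTINGALE

We now turn to lower bounds. Call $r=(r_1,\dots,r_n)$ a *ladder* if $L<r_1\le\dots\le r_n\le U$, and define

$$V(r)=\frac{h(r_1)}{r_1}+\Big(1-\frac L{r_1}\Big)\Big[\sum_{i=2}^n\frac{h(r_i)-h(r_{i-1})}{r_i-L}+f(r_n)\Big].\tag{5}$$

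**Lemma 3.** *(Martingale Lower Bound) For every ladder $r$, every feasible online algorithm for OTP-ErL, deterministic or randomized, has competitive ratio at least $V(r)$.*

The proof, in Appendix C.1, uses rates that either climb or crash, with fair odds. No algorithm expects more than $r_1$ on this input, while the expected maximum is $r_1V(r)$.

**Theorem 2.** *(ErLHA Optimality) If (3) holds or $M\le1$, no online algorithm has a ratio below $\alpha^*_{\mathrm{ErL}}(N^-,N^+)$. Moreover:*

*(i) The optimal ratio for OTP-L with $N^+\ge2$ is*
$$\alpha^*_{\mathrm{ErL}}(1,N^+)=1+(N^+-1)\big[1-(L/U)^{1/(N^+-1)}\big].$$

*(ii) The optimal ratio for OTP-Ex is $\alpha^*_{\mathrm{ErL}}(N,N)$, the unique root of*
$$\alpha=N\Big[1-\Big(\frac{L\alpha-L}{U-L}\Big)^{1/N}\Big].$$

*(iii) The optimal ratio for OTP-NH and OTP-Er is*
$$\lim_{N^+\to\infty}\alpha^*_{\mathrm{ErL}}(1,N^+)=1+\ln(U/L).$$
*ErLHA attains it when run with $n=1$ and the limiting function $f(q)=\ln(U/q)$.*

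The proof is in Appendix C.2. The source's asymptotic optimality (its Theorem 9) refers to the limit $N^-\to1$, so it is contained in (i). Theorem 2 gives exact optimality on the whole range (3). The source also rewrites the root in (ii) in hypergeometric notation by quoting a formula for trinomial equations. We leave it as a root.

## 5 OTP-ErL: THE OPTIMAL RATIO FOR EVERY WINDOW

If the early sales follow $h$ itself in place of its chord, Lemmas 2 and 3 match.

**Theorem 3.** *(Optimal Result for OTP-ErL) For every window, the optimal competitive ratio is $\sup_rV(r)$, taken over all ladders. A deterministic algorithm attains it.*

When $h$ is strictly convex, the chord makes ErLHA reserve more dollars than it needs. This loss can be reduced even within Algorithm 1.

**Theorem 4.** *(Better Parameters) If $M\ge2$ and (3) fails, then some choice of $q_0,\beta_1,Y,\beta_2$ makes ErLHA feasible with a ratio strictly below $\alpha^*_{\mathrm{ErL}}(N^-,N^+)$.*

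Both proofs are in Appendix D. For example, Theorem 4 applies to $L=1$, $U=4$, $N^-=2$, $N^+=4$, where (3) would read $1/2\le1/3$.

By Theorems 2 and 4, the source's Theorem 7 holds exactly when (3) holds or $M\le1$. The gap is in its Lemma 22. That lemma chooses $Y(y)$ to maximize the guarantee separately for each $y$, although a larger $Y(y)$ also relaxes the early budget constraint.

## 6 CONCLUSION AND FUTURE WORK

The slots after the earliest horizon enter the analysis only through the reserve $f$ and the convex function $h(q)=q+Lf(q)$. Following a chord of $h$ gives ErLHA and its ratio, and following $h$ gives an optimal algorithm. We leave open whether the supremum in Theorem 3 has a simpler expression for the windows of Theorem 4.

## A RELATED WORKS

### A.1 One-way Trading

Valuing unsold dollars at the worst rate $L$ is the threat-based principle of El-Yaniv et al. (2001), who first obtained the ratio in Theorem 2(ii). Step 3 of Algorithm 1 is the CR-Pursuit rule of Lin et al. (2019). Wang et al. (2025) treat known, notified and unknown horizons through pseudo-cost functions, and use Gronwall's inequality for optimality. These works do not treat a horizon window.

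The only earlier proof of Theorem 1 that we know is in the source's Appendices J.1, K and L. The algorithm, its parameters and the two uses of (1) to bound its spending are due to the source. The quotient $H/h$ and the convexity of $h$ also appear there, midway through the optimization (its Lemmas 23 and 24). Our contribution is to recognize this quotient as $\beta_2^*$ and $H$ as a chord, and to verify the guarantee directly from these two facts. This removes the six optimization problems and the monotonicity analysis of the threshold equation.

### A.2 Martingale Inequalities

Bounding online algorithms by a random input is the method of Yao (1977). Hill and Kertz (1983) proved the sharp inequality $\mathbb E\max_jX_j\le x+Mx(1-x^{1/M})$ for $[0,1]$-valued martingales $X_0,\dots,X_M$ with mean $x$. At $x=L/U$, this bound divided by $x$ is the ratio in Theorem 2(i). Martingales that climb or crash are the classical extremal examples in that theory. Lemma 3 joins two of them: the first crashes to $L$, and the second crashes to $0$.

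## B PROOFS FOR SECTION 3

### B.1 Proof of Lemma 1

Let $D(a,y)$ be the fraction under the supremum in (2). Since $G(L,y)=n$,

$$D(L,y)=n+f(y)+(n-1)Lf(y)/y.$$

This is nonincreasing in $y$, so its supremum is $n(1+f(L))=n\alpha(L)$. Therefore

$$\Psi(L)=n\Big(1-\frac{Lf(L)}{U-L}\Big),$$

and (3) says exactly that $\Psi(L)\le1$.

Suppose that $\Psi(L)>1$. For some fixed $y$, we then have $\beta(a)D(a,y)>1$ at $a=L$, and hence for all $a$ near $L$. As $a\to U$, we have $\Psi(a)\to0$, because $\beta(a)\le1$ and $D(a,y)\le[UG(a,U)+f(L)(U-a)]/L$.

Finally, $\Psi$ is continuous on $(L,U)$. Indeed, substituting $y=a+t(U-a)$ makes it the maximum over $t\in[0,1]$ of a jointly continuous function. So the roots of $\Psi=1$ form a nonempty compact subset of $(L,U)$, which has a least element. ∎

### B.2 Proof of Lemma 2

By (Budget), the sale in Step 2 is nonnegative. It leaves $bf(y)$ dollars. If $M>0$, apply (1) to $q_n,\dots,q_N$, padded to $M$ steps by repeating $q_N$. It shows that Step 3 sells at most $bM[1-(y/q_N)^{1/M}]\le bf(y)$. If $M=0$, Step 3 is empty. Thus the run is feasible.

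Since $p_n\ge L$, the first $n$ slots earn at least

$$L\big(1-bf(y)\big)+\sum_{i\le n}(p_i-L)s_i\ \ge\ bh(y)-bLf(y)=by,$$

by (Gain). Since $p_i=q_i$ whenever $\Delta q_i>0$, Step 3 earns $b(q_N-y)$. The total is at least $bq_N\ge b\cdot\mathrm{OPT}$. ∎

### B.3 Proof of Theorem 1

Write $a=q_0^*$, $\alpha=\alpha(a)$ and $\beta=\beta(a)>0$, and put

$$H(y)=L+\beta(y-a),\qquad b=\frac{H(y)}{h(y)}.$$

By (2), the affine function $H$ agrees with the convex function $h/\alpha$ at $a$ and at $U$. Hence

$$b\ge1/\alpha\qquad\text{for all }y\in[a,U].\tag{6}$$

The numerator of $Y^*(y)$ is $h(y)-f(y)H(y)$. So $Y^*(y)=1-bf(y)$, and $\beta_2^*(y)=b$ when $f(y)>0$. When $f(y)=0$, either $M=0$ or $y=U$. Step 3 then sells nothing, so we may again take $\beta_2(y)=b$. It remains to check the two conditions of Lemma 2.

*Gain.* We have $(p_i-L)s_i=\beta\Delta q_i$, so the left side of (Gain) is $H(y)=bh(y)$.

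*Budget.* If $y=a$, all $s_i$ vanish and $Y^*(a)=a/h(a)>0$. If $y>a$, then

$$\sum_{i\le n}s_i\le\beta G(a,y)\le Y^*(y)=1-bf(y).\tag{7}$$

The first inequality is (1) with $z_i=q_i-L$. The second is a rearrangement of $\beta D(a,y)\le1$, which holds by Lemma 1.

By Lemma 2 and (6), ErLHA is feasible and $\alpha$-competitive. If $M=0$, then $h(a)=a$, so $\beta=1/\alpha$.

For tightness, take the input $(a,L,\dots,L)$ of length $n$. Its last rate is $L$ even when $n=1$, because (3) then gives $a=L$. Only Step 2 sells, so $\mathrm{ALG}=La/h(a)=\mathrm{OPT}/\alpha$. ∎

## C PROOFS FOR SECTION 4

### C.1 Proof of Lemma 3

*The input.* Start with $p_1=r_1$. For $i<n$, if $p_i=r_i$, let $p_{i+1}=r_{i+1}$ with probability $(r_i-L)/(r_{i+1}-L)$. In every other case, let $p_{i+1}=L$.

Let $y=\max_{i\le n}p_i$, $z_0=y$, and $z_j=y(U/y)^{j/M}$ for $1\le j\le M$. For each such $j$ in turn, continue with $p_{n+j}=z_j$ with probability $p_{n+j-1}/z_j$, and otherwise end the input. Set $p_i=x_i=0$ after the end. The horizon lies in $[N^-,N^+]$, and $p_1,\dots,p_{N^+}$ is a martingale.

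*The algorithm's earnings.* Let

$$W_i=\sum_{k\le i}p_kx_k+p_i\Big(1-\sum_{k\le i}x_k\Big).$$

Then $W_1=r_1$. The increment $W_{i+1}-W_i=(p_{i+1}-p_i)(1-\sum_{k\le i}x_k)$ has mean zero, because the algorithm is online. Hence $\mathbb E\,\mathrm{ALG}\le\mathbb E\,W_{N^+}=r_1$.

*The maximum.* Given the first $n$ rates, slot $n+j$ is reached with probability $p_n/z_j$. So the conditional mean of OPT is

$$y+\sum_{j=1}^M\frac{p_n}{z_j}(z_j-z_{j-1})=y+p_nf(y)=h(y)+(p_n-L)f(y).$$

This quantity equals

$$h(r_1)+\sum_{i=2}^n\mathbf 1_{\{p_i=r_i\}}\big(h(r_i)-h(r_{i-1})\big)+\mathbf 1_{\{p_n=r_n\}}(r_n-L)f(r_n).$$

Since $\Pr(p_i=r_i)=(r_1-L)/(r_i-L)$, we get $\mathbb E\,\mathrm{OPT}=r_1V(r)$. An algorithm with ratio $\rho$ satisfies $\mathbb E\,\mathrm{OPT}\le\rho\,\mathbb E\,\mathrm{ALG}$, so $\rho\ge V(r)$. ∎

### C.2 Proof of Theorem 2

The constant ladder $(t,\dots,t)$ has $V=1+f(t)$. Letting $t\downarrow L$ gives

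$$\sup_rV(r)\ge1+f(L)=h(L)/L.\tag{8}$$

By Lemma 3, this proves optimality under (3).

Next, for any $a\in[L,U]$ and any ladder $r$, put $r_0=a$. Then (5) can be rewritten as

$$V(r)=\frac L{r_1}\cdot\frac{h(a)}L+\Big(1-\frac L{r_1}\Big)C,\qquad C=\sum_{i=1}^n\frac{h(r_i)-h(r_{i-1})}{r_i-L}+f(r_n).\tag{9}$$

Suppose that $M\le1$ and (3) fails, and use the notation of Appendix B.3. Then $a>L$ and $\Psi(a)=1$. The function $D(a,\cdot)$ is continuous on $[a,U]$ and vanishes at $a$, so $\beta D(a,y)=1$ for some $y>a$. Equivalently, $\beta G(a,y)=1-bf(y)$.

Since $h$ is affine, $h=\alpha H$. Thus $b=1/\alpha$, and $h$ has slope $\alpha\beta$. Choose the ladder for which $r_0-L,\dots,r_n-L$ is geometric from $a-L$ to $y-L$. Equality in (1) gives $C=\alpha\beta G(a,y)+f(y)=\alpha$. So $V(r)=\alpha$ by (9), and Lemma 3 proves optimality.

Part (i) is the case $n=1$, where (3) holds. Part (ii) is the case $M=0$, where $q_0^*=L\alpha$ is the unique root of $(L/a)G(a,U)=1$.

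For (iii), note that $M[1-(L/U)^{1/M}]\to\ln(U/L)$. An algorithm for OTP-Er or OTP-NH works for every window $[n,n+M]$, so Lemma 3 and (8) bound its ratio below by $1+\ln(U/L)$.

For the upper bound, take $n=1$, $a=L$ and $f(q)=\ln(U/q)$. The function $h$ is still strictly increasing and convex with $h(U)=U$, and the computation in Appendix B.1 gives $\Psi(L)\le1$. Step 3 sells at most $bf(y)$ for every horizon, because $\Delta q_i/q_i\le\ln(q_i/q_{i-1})$. The rest of Appendices B.2 and B.3 applies unchanged and gives the ratio $h(L)/L=1+\ln(U/L)$. ∎

## D PROOFS FOR SECTION 5

### D.1 Proof of Theorem 3

Let $\alpha=\sup_rV(r)$, which is a lower bound by Lemma 3. Selling everything at once has ratio at most $U/L$, so $\alpha\le U/L$. Together with (8), this gives an $a\in[L,U]$ with $h(a)=L\alpha$. We apply Lemma 2 with

$$q_0=a,\qquad b=\frac1\alpha,\qquad s_i=\frac{h(q_i)-h(q_{i-1})}{\alpha(q_i-L)},$$

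where $s_i=0$ if $\Delta q_i=0$.

The left side of (Gain) telescopes to $h(y)/\alpha$. If $y=a$, (Budget) reads $Lf(a)\le h(a)$, which is true. If $y>a$, form a ladder from those of $q_1,\dots,q_n$ that exceed $a$, padded with copies of $y$. Since $V(r)\le\alpha$, Eq. (9) gives $C\le\alpha$, which is (Budget). So this algorithm is feasible and $\alpha$-competitive. ∎

### D.2 Proof of Theorem 4

For $L<a<U$ and $y\in[a,U]$, let

$$F_a(y)=\beta(a)G(a,y)+f(y)/\alpha(a).$$

Consider ErLHA with $q_0=a$, $\beta_1=\beta(a)$, $\beta_2=1/\alpha(a)$ and $Y=1-f/\alpha(a)$. The chord inequality (6) holds for every $a$ and gives (Gain). If $\max F_a\le1$, then (1) gives (Budget). In that case the algorithm is feasible and $\alpha(a)$-competitive.

The function $\alpha(a)$ is strictly increasing, and $\max F_a$ is continuous in $a$ by the substitution used in Appendix B.1. Since $q_0^*>L$, it suffices to show that $\max F_a<1$ at $a=q_0^*$. A slightly smaller $a$ then proves the theorem. Fix $a=q_0^*$ and use the notation of Appendix B.3.

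- At $y=a$, we have $F_a(a)=Lf(a)/h(a)<1$.
- For $a<y<U$, strict convexity gives $b>1/\alpha$, and $f(y)>0$. So (7) gives $F_a(y)<\beta G(a,y)+bf(y)\le1$.
- At $y=U$, the slope of the chord of $h$ satisfies $\alpha\beta\le h'(U)=(U-L)/U$. Therefore
$$F_a'(U)=\frac{\beta}{U-L}\Big(\frac{a-L}{U-L}\Big)^{1/n}-\frac1{\alpha U}<0,$$
and $F_a(U)<F_a(y)<1$ for $y$ just below $U$.

Thus the continuous function $F_a$ is below 1 throughout $[a,U]$, and so is its maximum. ∎
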